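# On the Possibilities of Neural Networks with Few Weight Values in Classification Problems of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** - With weights in {-p, ..., p}, a layered threshold network is guaranteed to classify two classes of patterns in $[-1,1]^n$ only if opposite patterns are at Euclidean distance of order at least $\sqrt n/p$. We show that a better choice of the 2p+1 values squares the dependence on p and removes the dependence on n. For every $p\ge2$ there is one set of at most 2p+1 real values for which any distance above $c_p/p^2$ suffices in every dimension, where $c_p\to16$. This holds even for the $\ell_1$ distance. No set of 2p+1 values symmetric about zero improves on $2/p^2$. For every finite symmetric set containing zero, we also determine how the required distance grows with n, up to factors depending only on the set. As a consequence, handling all problems with distance above δ takes $\frac12\log_2(1/\delta)+O(1)$ bits per weight in any dimension, when each weight is stored as an index into a shared table.

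**Keywords** - neural networks, limited precision, classification problems, Diophantine approximation, number of bits.

## 1. Introduction

The memory taken by a weight depends on how many values it can assume. These values need not be consecutive integers, since a weight can be stored as an index into a table shared by the whole network [Han, 2016]. It is therefore natural to ask which classification problems can be solved with a given number of values.

The closest earlier work concerns the values {-p, ..., p}. [Draghici, 1997] states that they suffice in $[-1,1]^n$ when patterns of opposite classes are at Euclidean distance at least $1/p$. The question is taken up again in [Draghici, 1999; Draghici, 2002], which give a sufficient distance of order $\sqrt n/p$. The factor $\sqrt n$ is unavoidable on the full cube. Indeed, a neuron with such weights can change sign along the diagonal $t(1,\dots,1)$ only at fractions t whose numerator is at most p in absolute value. It therefore cannot separate any two of the points

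$$t(1,\dots,1),\qquad \frac p{p+1}<t<1, \tag{1}$$

which form a segment of length $\sqrt n/(p+1)$.

Other work approaches precision from different sides. [Vershynin, 2020; Rajput, 2021] construct small threshold networks for separated patterns, with real weights in the first layer. [Ding, 2018; Güntürk, 2021] approximate functions using very few weight values. They rely on activations such as ReLU, which pass amplitudes on to later layers. [Beknazaryan, 2021] combines Kronecker's approximation theorem with a specially designed activation. In a layered threshold network, by contrast, whatever the first layer fails to separate is lost.

Is the order $\sqrt n/p$ a consequence of having only 2p+1 values, or of choosing them to be consecutive integers? We show that it is the latter, and that the optimal order is $1/p^2$ in every dimension (Proposition 1). We then characterize the sets of values whose performance does not deteriorate with the dimension (Proposition 2), and calculate the number of bits per weight (Proposition 3).

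## 2. Theoretical considerations regarding networks with few weight values

A *weight set* is a set $W=\{0,\pm a_1,\dots,\pm a_p\}$ with $0<a_1<\dots<a_p$. The $a_i$ are its *magnitudes*. A *network over W* is a layered feedforward network of neurons $H(w\cdot x+b)$, with all weights and biases in W. Here $H(t)=1$ for $t\ge0$ and $H(t)=0$ otherwise. Only the first layer reads the input. Multiplying W by a positive number does not change the functions computed.

We say that W *distinguishes* x and y if $\operatorname{sign}(w\cdot x+b)\ne\operatorname{sign}(w\cdot y+b)$ for some $w\in W^n$ and $b\in W$, where sign 0 = 0.

Two finite classes can be classified by a network over W exactly when W distinguishes every pair of opposite patterns. Necessity is clear. For sufficiency we use the usual AND-OR construction, with W scaled so that $1\in W$. Let x be a positive pattern and y a negative one. One of the two neurons $H(\pm(w\cdot z+b))$, call it h, takes different values at $z=x$ and $z=y$. One of $H(h-1)$ and $H(-h)$, call it $g_{xy}$, is then 0 at x and 1 at y. The neuron $G_x=H(-\sum_y g_{xy})$ is 1 at x and 0 at all negative patterns. Hence $H(\sum_xG_x-1)$ solves the problem.

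For $1\le q<\infty$ we define the *resolution*

$$\rho_q(W,n)=\sup\{\|x-y\|_q:\ x,y\in[-1,1]^n\text{ are not distinguished by }W\}.$$

Every problem whose minimum distance $d_{min}$ between opposite patterns exceeds the resolution is solvable, and no smaller number has this property. The resolution is nondecreasing in n, and $\rho_q\le\rho_1$. For n = 1 it is the longest gap in $[-1,1]$ between *quotients* $b/a$ with $a,b\in W$, $a>0$. We denote it by $\rho(W,1)$.

Logarithms are in base 2, and $\langle t\rangle$ is the distance from t to the nearest integer.

**Proposition 1**

(a) *There is a sequence $c_p\to16$ such that, for every $p\ge2$, some weight set $W_p$ with at most p magnitudes satisfies*

$$\rho_2(W_p,n)\le\rho_1(W_p,n)\le c_p/p^2\qquad\text{for all }n.$$

*Thus networks over $W_p$ classify every finite two-class set in $[-1,1]^n$ with $d_{min}>c_p/p^2$.*

(b) *For $p\ge2$, every weight set W with at most p magnitudes has $\rho_q(W,n)\ge2/p^2$ for all n and q.*

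(c) *For $0<\delta\le1/2$ there is a weight set $U_\delta$ with $O(\delta^{-1/3}\log(1/\delta))$ magnitudes such that every weight set $W_0$ with $\rho(W_0,1)\le\delta$ satisfies $\rho_1(W_0\cup U_\delta,n)\le\delta$ for all n.*

The proof needs three lemmas. We begin with one dimension, where we combine a coarse scale with a fine one, as is done for difference bases [Leech, 1956].

**Lemma 1**

*For every integer $M\ge2$ there is a weight set W with fewer than 4M magnitudes and $\rho(W,1)\le M^{-2}$.*

**Proof**

Let $\Gamma=\{j/M^2:0\le j<M\}\cup\{1/j:2\le j\le M\}$. Take the magnitudes

$$b_i=\frac{i^2-1}{4M^2}\quad(2\le i\le2M),\qquad \frac1{1-u}\quad(u\in\Gamma).$$

The quotients are symmetric about zero. They include 0, 1 and all $b_i(1-u)$ with $u\in\Gamma\cup\{1\}$. Both $b_2$ and $1-b_{2M}$ are less than $M^{-2}$. So it suffices to enclose each $t\in(b_{i-1},b_i]$, $i\ge3$, between two quotients at most $M^{-2}$ apart.

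Write $t=b_i(1-v)$, so that $0\le v<(2i-1)/(i^2-1)\le2/i$. If $v<1/M$, then v lies between two elements of Γ that differ by $M^{-2}$, which suffices because $b_i<1$.

Otherwise $1/(j+1)\le v<1/j$ for some $1\le j<M$. Then $i\le2j+1$, so $i^2-1\le4j(j+1)$. The two corresponding quotients differ by $b_i/(j(j+1))\le M^{-2}$. QED.

We now turn to n dimensions. Two elementary facts will be used repeatedly.

*Normalization.* If x and y are not distinguished, then $x_i$ and $y_i$ have the same sign for each i. We may reflect coordinates, delete zero coordinates and exchange x with y. Thus we may assume that $x,y\in(0,1]^n$ and

$$\mu:=\|x\|_1\ge\|y\|_1.$$

We call such a pair *normalized* and write $d=y-x$. Since $|d_i|\le1$, we always have $\|d\|_q\le(2\mu)^{1/q}$.

*Ordering.* Let finitely many numbers in $[-1,1]$ have sum u, and let I be a closed interval of length 2 containing 0. The numbers can be ordered so that all partial sums lie in the convex hull of $I\cup\{u\}$. While both signs remain, take a positive term if the current sum is below the midpoint of I, and a negative term otherwise. After that, the sums move monotonically to u.

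Call W *$(N,\eta)$-fine* if, for all $z_1,\dots,z_N\in[1,2]$, every $t\in[-5,5]$ is within η of a sum $\sum_j w_jz_j$ with all $w_j\in W\cap[-1,1]$.

**Lemma 2**

*Let W contain 1 and be $(N,\eta)$-fine, with $\eta\le1/4$. Every normalized pair that is not distinguished by W and has $\mu\ge8N$ satisfies $\|d\|_q\le4\eta\mu^{1/q}$.*

**Proof**

Let λ be a median of the numbers $d_i/x_i$, taken with masses $x_i$, and write $d=\lambda x+e$. The indices with $e_i>0$ have total mass at most $\mu/2$, and so do those with $e_i<0$.

Put $s_i=\operatorname{sign}e_i$ where $e_i\ne0$. Setting all other $s_i$ to $-1$ gives $s\cdot x\le0$, and setting them to $+1$ gives $s\cdot x\ge0$. Changing them one at a time, we find $s\in\{-1,1\}^n$ with $|s\cdot x|\le1$ and $s_ie_i=|e_i|$ for all i.

Order the coordinates so that the partial sums of the $s_ix_i$ stay in $[-1,1]$. Since $\mu\ge8N$, we can greedily form 4N groups of consecutive coordinates, each of mass in $[1,2)$. Join them into four blocks of N consecutive groups. One block A has $\sum_{i\in A}|e_i|\le\|e\|_1/4$. As A is an interval in our order, $|\sum_{i\notin A}s_ix_i|\le3$.

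Let $\sigma=1$ if $\lambda\ge0$ and $\sigma=-1$ otherwise. Set $w_i=s_i$ outside A. Apply fineness to the masses of the groups of A, with target $\sigma-\eta-\sum_{i\notin A}s_ix_i\in[-5,5]$. This gives a common weight in $W\cap[-1,1]$ for each group, such that

$$-2\eta\le w\cdot x-\sigma\le0.$$

The pair is not distinguished, so $w\cdot y-\sigma\le0$, and therefore $w\cdot d\le2\eta$. On the other hand,

$$w\cdot d=\lambda\,w\cdot x+w\cdot e\ge(1-2\eta)|\lambda|+\|e\|_1-2\sum_{i\in A}|e_i|\ge\frac{|\lambda|+\|e\|_1}2.$$

Hence $|\lambda|+\|e\|_1\le4\eta$. Since $\|x\|_q\le\mu^{1/q}$ and $\mu\ge1$, the lemma follows. QED.

The next lemma supplies fine sets. If all the $z_j$ were equal, it would be a classical quantitative form of Kronecker's theorem. To handle arbitrary $z_j$, we adapt the translation arguments used for subset sums in [Erdős, 1964] and for isoperimetry in groups in [Coulhon, 1993].

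We also use the transference theorem of [Banaszczyk, 1993]: for a full-rank lattice in $\mathbf R^m$, the Euclidean covering radius times the length of a shortest nonzero vector of the dual lattice is at most $m/2$.

**Lemma 3**

*For every $r\ge1$ there is a positive integer $K_r$ with the following property. Let $a=(a_1,\dots,a_r)\in(0,1]^r$, and let k and Q be positive integers such that*

$$\max_i\langle ja_i\rangle>1/k\qquad\text{for all integers }1\le j<Q.$$

*Then $V=\{0,\pm1,\pm a_1,\dots,\pm a_r\}$ is $(K_rk,\,4r/Q)$-fine.*

**Proof**

Put $\kappa=rk$ and $\eta=\min(1,r/Q)$. A *word of length ℓ* is a sum of ℓ elements of V, zeros allowed. We write $|E|$ for Lebesgue measure.

*Step 1: words are dense.* Consider the lattice

$$\{(m/k,\ Q(m_0+m\cdot a)):m\in\mathbf Z^r,\ m_0\in\mathbf Z\}.$$

Its dual consists of the vectors $(k(l-ja),\,j/Q)$ with $l\in\mathbf Z^r$ and $j\in\mathbf Z$. Every nonzero dual vector has length at least 1. This is clear if $j=0$ or $|j|\ge Q$, and otherwise follows from the hypothesis. So the covering radius is at most $(r+1)/2\le r$. Applying this to the point $(0,Qt)$, or taking m = 0 if η = 1, we obtain:

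$$\text{every real }t\text{ is within }\eta\text{ of some }m_0+m\cdot a\text{ with }\|m\|_\infty\le\kappa. \tag{2}$$

*Step 2: there are many separated short words.* Among the integer vectors with $\|m\|_\infty\le\kappa$, choose a maximal family whose values $m\cdot a$ are pairwise at least η apart modulo 1. By (2), the arcs of radius 2η around these values cover $\mathbf R/\mathbf Z$. So the family has at least $1/(4\eta)$ members. It has at most $(3\kappa)^r$ members, whence

$$3\kappa(4\eta)^{1/r}\ge1. \tag{3}$$

For an integer $1\le h\le\kappa$, cover the family by at most $(3\kappa/h)^r$ boxes with h consecutive integers on each side. Take the fullest box, subtract its lowest corner from the vectors in it, and take the fractional parts of the resulting values $m\cdot a$. This gives a set $T_h\subset[0,1)$ of words of length 2rh, pairwise at least η apart, with

$$\#T_h\ge\frac1{4\eta}\Big(\frac h{3\kappa}\Big)^r. \tag{4}$$

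*Step 3: a growth inequality.* Let E be a finite union of intervals, $z\in[1,2]$, and $E'=E+zV\supset E$. Let u be a word of length ℓ with partial sums $0=u_0,u_1,\dots,u_\ell=u$. Suppose that $Y\subset E$ is measurable, $Y+zu$ is disjoint from E, and all the sets $Y+zu_i$ lie in an interval J. Then

$$|(E'\setminus E)\cap J|\ge|Y|/\ell. \tag{5}$$

Indeed, for $y\in Y$ the first point $y+zu_i$ outside E lies in $(E'\setminus E)\cap J$. So ℓ translates of this set cover Y.

*Step 4: reaching constant measure.* Given $z_1,z_2,\dots\in[1,2]$, put

$$E_j=[-\eta,\eta]+z_1V+\dots+z_jV,\qquad\beta_j=|E_j\cap[-4,4]|,\qquad c=\frac1{24\cdot3^r}.$$

The $\beta_j$ are nondecreasing and $\beta_0=2\eta$. We show that they reach c within $O_r(\kappa)$ steps.

Suppose $\beta=\beta_j\le c$, and let $h=\lceil3\kappa(24\beta)^{1/r}\rceil$. Then $h\le\kappa$. By (3), $h\le144\kappa\beta^{1/r}$, and by (4), $\#T_h\ge6\beta/\eta$.

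All but at most two components of $E_j\cap[-4,4]$ have length at least 2η. A subset of it whose points are pairwise at least η apart therefore has at most $\beta/\eta+\beta/(2\eta)+2\le3\beta/\eta$ points. So for every $y\in[-4,0]$, at least half of the points $y+z_{j+1}u$, $u\in T_h$, lie outside $E_j$.

By symmetry, $|E_j\cap[-4,0]|=\beta/2$. Averaging gives one $u\in T_h$ for which

$$Y=\{y\in E_j\cap[-4,0]:\ y+z_{j+1}u\notin E_j\}$$

has measure at least $\beta/4$. Order the terms of u so that its partial sums lie in $[0,2]$. Then (5), with $J=[-4,4]$, gives

$$\beta_{j+1}-\beta_j\ge\frac\beta{8rh}\ge\frac{\beta^{1-1/r}}{1152\,r\kappa}.$$

Thus, once the measure is at least $\gamma\in[2\eta,c]$, it reaches $\min(2\gamma,c)$ within

$$\lceil1152\,r\kappa\gamma^{1/r}\rceil\le2304\,r\kappa\gamma^{1/r}$$

further steps, where we used (3) again. The sum of these bounds over $\gamma=2\eta,4\eta,\dots\le c$ is geometric and is $O_r(\kappa)$.

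*Step 5: reaching the target.* Apply Step 4 to two disjoint blocks of the $z_j$. We obtain sets of sums S and S′ such that

$$B=(S+[-\eta,\eta])\cap[-4,4],\qquad B'=(S'+[-\eta,\eta])\cap[-4,4]$$

both have measure at least c. Fix $t\in[-5,5]$ and put $D=t-B'\subset[-9,9]$. Since $\int|(B+v)\cap D|\,dv=|B||D|$, some $v\in[-13,13]$ has $|(B+v)\cap D|\ge c^2/26$.

Start with $E=S+[-3\eta,3\eta]$. Replace E by $E+zV$ for successive numbers z of a third block, as long as $E\cap D$ is empty.

At each such step, (2) gives $u=m_0+m\cdot a$ with $|u-v/z|\le\eta$. Here $|u|\le14$, so $|m_0|\le r\kappa+14$ and u is a word of length $\ell=2r\kappa+14$. Order it with partial sums in $[-14,14]$. Because $|v-zu|\le2\eta$, the set

$$Y=((B+v)\cap D)-zu$$

lies in $E\cap[-6,6]$. Also $Y+zu\subset D$ is disjoint from E. By (5), $|E\cap[-34,34]|$ grows by at least $c^2/(26\ell)$.

This can happen at most $68\cdot26\,\ell/c^2=O_r(\kappa)$ times, so E meets D within that many steps. Then t is within $4\eta\le4r/Q$ of a sum formed from the three blocks. Any unused $z_j$ receives weight 0. QED.

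**Proof of Proposition 1**

*Part (b).* At most $p(p-1)/2$ quotients lie in $(0,1)$. They cut this interval into at most $p(p-1)/2+1\le p^2/2$ pieces. Hence $\rho_q(W,n)\ge\rho(W,1)\ge2/p^2$.

*Part (c).* We use a number $\alpha\in(0,1)$ such that

$$\langle j\alpha\rangle\ge\frac1{4j}\qquad(1\le j\le n). \tag{6}$$

The choice $\alpha=(\sqrt5-1)/2$ works for all n at once. Indeed, if l is the integer nearest to $j\alpha$, then

$$1\le|l^2+lj-j^2|=|l-j\alpha|\,|l-j\alpha+j\sqrt5|\le3j\langle j\alpha\rangle. \tag{7}$$

Let $V=\{0,\pm1,\pm\alpha\}$. By (6) and Lemma 3 with $Q=\lceil k/4\rceil$,

$$V\text{ is }(K_1k,\,16/k)\text{-fine for }1\le k\le n. \tag{8}$$

Put $K=K_1+7$, and let L be the least power of two with $L\ge8K\delta^{-1/3}$. Then $L\ge8K\ge64$ and $1024K/L^3\le\delta$. With i and j ranging over integers, define

$$F=\Big\{\frac j{2^iL}:|j|\le L,\ 0\le i\le3\log L\Big\},$$

$$U_\delta=\Big\{\frac jL:|j|\le(8K+1)L\Big\}\cup F\cup(1+F)\cup(-1+F)\cup L^{-3}V.$$

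This weight set has $O(L\log L)$ magnitudes, as required.

The set $F\subset[-1,1]$ obeys the following *rounding rule*. If $|t|\le R$, $Z>0$ and $L^{-3}\le R/Z\le1$, then some $f\in F$ satisfies

$$|f|\le2R/Z,\qquad|t-fZ|\le R/L.$$

To see this, choose i with $R/Z\le2^{-i}<2R/Z$ and round $t/Z$ to the nearest multiple of $2^{-i}/L$.

Let x, y be a normalized pair not distinguished by $W=W_0\cup U_\delta$. Choose $s\in\{-1,1\}^n$ with $s_id_i=|d_i|$. We prove $\|d\|_1\le\delta$ in three cases.

*Case 1: $\mu\le1+8/L$.* Let $t\in[1,1+8/L]$. The rounding rule gives $f\in F$ with $|t-1-f|\le8/L^2$. Applied again with $Z=t$, it gives $g\in F$ with $|g|\le1/2$ and $|1+f-t-gt|\le8/L^3$. So the quotient $(1+f)/(1+g)$ is within $16/L^3<\delta/2$ of t.

It follows that every closed subinterval of $[-1-8/L,\,1+8/L]$ longer than δ contains a quotient. If it contains 1 or −1, this is clear. If it lies inside $(-1,1)$, use $W_0$. Otherwise apply the preceding paragraph to the absolute value of its midpoint.

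If $\|d\|_1>\delta$, then $[s\cdot x,\,s\cdot y]$ is such an interval and contains a quotient $b/a$. The weights $as$ and bias $-b$ distinguish x and y, a contradiction.

*Case 2: $1+8/L<\mu<8K$.* Collect coordinates of x until their sum X first reaches $4/L$, and let X′ be the sum of the others. Then $X,X'\in[4/L,L]$.

Put $t=-s\cdot x-L^{-3}$ and choose $b\in U_\delta$ with $|t-b|\le1/L$. Two applications of the rounding rule give $f,g\in F\cap[-1/2,1/2]$ with

$$|t-b-fX|\le L^{-2},\qquad|t-b-fX-gX'|\le L^{-3}.$$

Set $w_i=s_i+f$ on the collected coordinates and $w_i=s_i+g$ on the others. Then $-2L^{-3}\le w\cdot x+b\le0$. Hence $w\cdot y+b\le0$, and

$$\|d\|_1/2\le w\cdot d\le2L^{-3}\le\delta/2.$$

*Case 3: $\mu\ge8K$.* Let $k=\lfloor\mu/(8K)\rfloor$, so that $1\le k\le n$ and $\mu\le16Kk$. We claim that W is $(Kk,\,16/(kL^3))$-fine.

Start from a target in $[-5,5]$. Four of the $z_j$, with weights in $\{0,\pm1\}$, reduce the remainder to at most 1 in absolute value. Three more, with the rounding rule, reduce it to at most $L^{-3}$. By (8), a further $K_1k$ of them, with weights in $L^{-3}V$, reduce it to at most $16/(kL^3)$. Since $7+K_1k\le Kk$, the claim holds. Lemma 2 now gives

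$$\|d\|_1\le\frac{64\mu}{kL^3}\le\frac{1024K}{L^3}\le\delta.$$

*Part (a).* Lemma 1 and part (c), with $\delta=M^{-2}$, give a weight set with at most $4M+O(M^{2/3}\log M)$ magnitudes and $\rho_1\le M^{-2}$ in all dimensions. For large p we can therefore take $M=(1-o(1))p/4$, which gives $c_p\to16$.

For the finitely many remaining $p\ge2$, take $W_p=V$. If $\mu\ge512K_1$, then (8) and Lemma 2 with $k=\lfloor\mu/(8K_1)\rfloor\ge64$ give $\|d\|_1\le64\mu/k\le1024K_1$. Otherwise $\|d\|_1\le2\mu\le1024K_1$. QED.

The construction uses an irrational ratio between magnitudes. The next result shows that this is necessary, and it determines the effect of the dimension for every weight set.

**Proposition 2**

*Let W have magnitudes $a_1<\dots<a_p$, scaled so that $a_p=1$. Put $\theta(Q)=\max_i\langle Qa_i\rangle$ and*

$$\Phi_q(n)=\sup_{Q=1,2,\dots}\ \frac1Q\,\min\Big(n,\frac1{\theta(Q)}\Big)^{1/q},$$

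*where $1/0=\infty$. There are constants $c_W,C_W>0$, depending only on W, such that for all n and all $1\le q<\infty$,*

$$c_W\,\Phi_q(n)\le\rho_q(W,n)\le C_W\,\Phi_q(n).$$

*In particular, $\rho_q(W,n)$ is bounded in n if and only if $\inf_{Q\ge1}Q^q\theta(Q)>0$.*

**Proof**

*Upper bound.* Taking Q = 1 shows that $\Phi_q(n)\ge1$. Consider a normalized pair that is not distinguished. If $\mu<8K_p$, then $\|d\|_q\le16K_p$.

Otherwise let $k=\lfloor\mu/(8K_p)\rfloor\le n$. Let Q be the least positive integer with $\theta(Q)\le1/k$, which exists by Dirichlet's approximation theorem. Then $\Phi_q(n)\ge k^{1/q}/Q$, and W is $(K_pk,\,4p/Q)$-fine by Lemma 3.

If $Q\ge16p$, apply Lemma 2. If $Q<16p$, use $\|d\|_q\le2\mu^{1/q}$. In both cases, since $\mu\le16K_pk$,

$$\|d\|_q\le32p\,\mu^{1/q}/Q\le512\,pK_p\,\Phi_q(n).$$

*Lower bound.* Fix Q, and put $R=\min(n,1/\theta(Q))\ge1$ and $\varepsilon=a_1/(12p)$. No quotient lies in $(0,a_1)$, so $\rho_q(W,n)\ge a_1$. If $\varepsilon R<1$, this already gives $\rho_q(W,n)\ge a_1\varepsilon R^{1/q}/Q$.

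Otherwise let $k=\lfloor\varepsilon R\rfloor$. Then $\varepsilon R/2\le k\le n$ and $k\theta(Q)\le\varepsilon$.

For each magnitude a, the set of $u\in[1,2]$ with $\langle Qau\rangle\le\varepsilon$ is covered by at most $Qa+2\le3Q$ intervals of length $2\varepsilon/(Qa)$. Their total length is at most $6\varepsilon/a_1=1/(2p)$. Remove these intervals for all p magnitudes. What remains of $[1,2]$ has measure at least 1/2 and at most $3pQ+1$ components. So it contains an interval I of length at least $1/(8pQ)$.

For $u\in I$, let $x(u)$ have k coordinates equal to $1/u$, followed by zeros. The sign of $w\cdot x(u)+b$ is that of $\sigma+bu$, where $\sigma=w_1+\dots+w_k$. If $b=0$, this sign is constant. If $b\ne0$, a zero would imply

$$\langle Q|b|u\rangle=\langle Q\sigma\rangle\le k\theta(Q)\le\varepsilon,$$

which is excluded on I. Thus no two of the points $x(u)$ are distinguished. The range of $1/u$ is at least a quarter as long as I, so

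$$\rho_q(W,n)\ge\frac{k^{1/q}}{32pQ}\ge\frac\varepsilon{64p}\cdot\frac{R^{1/q}}Q.$$

Taking the supremum over Q proves the lower bound. The last assertion follows from $\sup_n\Phi_q(n)=\sup_Q(Q^q\theta(Q))^{-1/q}$. QED.

## 3. A bound for the number of bits

We now express Proposition 1 in terms of storage. Let $P(\delta,n)$ be the least number of magnitudes of a weight set W with $\rho_2(W,n)\le\delta$. A weight from such a set is identified by $\#bits=\lceil\log(2P(\delta,n)+1)\rceil$ bits.

**Proposition 3**

*For $0<\delta\le1/2$ and every n,*

$$\sqrt{2/\delta}\le P(\delta,1)\le4\lceil\delta^{-1/2}\rceil,\qquad 0\le P(\delta,n)-P(\delta,1)=O(\delta^{-1/3}\log(1/\delta)).$$

*Consequently*

$$\#bits=\tfrac12\log(1/\delta)+O(1).$$

*Moreover, for each n, the bound $\rho_1(W,n)\le\delta$ can be achieved with at most $(4+o(1))\delta^{-1/2}$ magnitudes, all of them integers of size $O(n^2\delta^{-4/3})$. The implied constants are absolute, and o(1) tends to zero with δ, uniformly in n.*

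**Proof**

A set with one magnitude has $\rho(W,1)=1$, so $P(\delta,1)\ge2$. The displayed bounds then follow from Proposition 1(b), Lemma 1, monotonicity in n, and Proposition 1(c).

For the integer version, let $2^g$ be the least power of two that is at least $12n^2$. Round $(\sqrt5-1)/2$ to the nearest multiple α of $2^{-g}$. By (7), for $j\le n$,

$$\langle j\alpha\rangle\ge\frac1{3j}-\frac j{12n^2}\ge\frac1{4j}.$$

So (6) holds, and this is the only property of α used in the proof of Proposition 1(c). All elements of the resulting $U_\delta$ are multiples of $1/\Delta$, where $\Delta=2^gL^4$.

Take the set of Lemma 1 with $M=\lceil(\delta-\delta^{4/3})^{-1/2}\rceil$, and round its magnitudes up to multiples of $1/\Delta$. Call the result $W_0$. The quotients 0 and 1 remain available. The other quotients used in Lemma 1 have the form $b/a$ with $0<b\le1\le a$, so each moves by at most $1/\Delta$. Since $2/\Delta\le\delta^{4/3}$,

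$$\rho(W_0,1)\le M^{-2}+2/\Delta\le\delta.$$

Hence $W=\Delta\cdot(W_0\cup U_\delta)$ has the required resolution and number of magnitudes. Its elements are integers of absolute value at most $(8K+1)\Delta=O(n^2\delta^{-4/3})$. QED.

## 4. Discussion

By (1), the consecutive integers of [Draghici, 1997] require $p\ge\sqrt n/\delta-1$. They therefore take at least

$$\log(1/\delta)+\tfrac12\log n-O(1)$$

bits per weight. Proposition 3 halves the first term and removes the second. The price is a shared table of $O(\delta^{-1/2})$ integers with $O(\log(n/\delta))$ bits each. This table does not depend on the patterns.

Proposition 2 shows why the usual number formats cannot do the same in all dimensions at once. If all ratios of magnitudes are rational, then $\theta(Q)=0$ for some Q, and the Euclidean resolution grows like $\sqrt n$. This covers every fixed integer, fixed point, floating point or power-of-two format.

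Five values $\{0,\pm\alpha,\pm1\}$ can already behave differently. Their Euclidean resolution is bounded in n exactly when there is $c>0$ with $|\alpha-l/Q|\ge c/Q^3$ for all fractions $l/Q$. Their $\ell_1$ resolution is bounded exactly when the same holds with $c/Q^2$, that is, when α is badly approximable. Three values $\{0,\pm a\}$ never give bounded resolution.

These results have limits. The bounds concern the worst case over pattern sets, and the lower bounds assume that only the first layer reads the input. The weighted sums are evaluated exactly, so the saving concerns the storage of weights and not the width of the arithmetic. The constants in Lemma 3 are large, so we claim no numerical gain when both p and n are small. The number of neurons has not been optimized. Finally, we do not determine the best asymptotic constant in front of $1/p^2$. It lies between 2 and 16, and Proposition 3 reduces its determination to dimension one.

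## 5. Conclusions

For layered threshold networks on $[-1,1]^n$ with 2p+1 weight values symmetric about zero, $p\ge2$, the best achievable resolution has order $1/p^2$ in every dimension. Consecutive integers cannot do better than order $\sqrt n/p$. As the required distance tends to zero, all dimensions together need asymptotically no more weight values than the line does. For a fixed weight set, the growth of the resolution with the dimension is determined by how well its ratios can be simultaneously approximated by rationals.
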